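# The Memory Needed to Track an Ellipse in Geometric Distance

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Ellipses are fitted to streams of points in computer vision and in the monitoring of nearly periodic motion. The shape drifts, so old samples must be forgotten. Ruan and Fessler [1] developed a tracker that forgets in one of two ways, by a sliding window or by a discount factor. They regard the geometric (Euclidean) distance as the natural criterion, but use the more tractable algebraic distance, for which the data enter through one $6\times6$ matrix. This leaves open how much a tracker must remember if it keeps the geometric distance.

In this report we answer that question up to logarithmic factors, for arbitrary samples on an integer grid. For least squares over a window of $L$ samples, among ellipses of axis ratio at most $\kappa\le\infty$, the answer is

$$\min\{L^{1/2},\ \kappa^{2/3}\}.$$

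A randomized tracker comes within a factor $1+\varepsilon$ of the global optimum, plus a tolerance below the grid spacing, using this much memory times $\varepsilon^{-4}$ and a power of the word length. On grids of side at least $L^2$, every tracker with a constant approximation factor needs memory of this order. For sums of $p$th powers of distances, $p\ge1$, the corresponding law is $\min\{L^{2/(p+2)},\kappa^{p/(p+1)}\}$.

Under discounting, polylogarithmic memory suffices for every $\kappa$. For unrestricted ellipses, the two ways of forgetting therefore differ greatly in cost. All results concern memory; our trackers use exhaustive search and are not fast.

## II. Ellipse Fitting Model in Geometric Distance

The samples $z_1,z_2,\ldots$ are arbitrary points of $G=\{-\Delta,\ldots,\Delta\}^2$, where $\Delta\ge4$. No noise model is assumed. Let $\kappa$ be a positive integer or $\infty$, and let $\mathcal E_\kappa$ be the set of nondegenerate ellipses whose ratio of major to minor axis is at most $\kappa$. Write $d(z,E)$ for the Euclidean distance from $z$ to the curve $E$. For a fixed $p\ge1$, the cost at time $t$ is

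$$\mathcal D(E)=\Big(\sum_{i\le t}\omega_{t-i}\,d(z_i,E)^p\Big)^{1/p}. \tag{2.1}$$

A sliding window has $\omega_a=1$ for $a<L$ and $\omega_a=0$ otherwise. Discounting has $\omega_a=\gamma^a$.

An *$\alpha$-tracker* is a randomized algorithm that reads the samples once, in order. For each fixed stream and each time $t$, with probability at least $2/3$, it outputs $\hat E\in\mathcal E_\kappa$ with

$$\mathcal D(\hat E)\le\alpha\inf_{E\in\mathcal E_\kappa}\mathcal D(E)+1/\Delta. \tag{2.2}$$

Some tolerance is needed because the infimum can be zero and unattained. The *memory* is the largest number of bits carried from one sample to the next. Computation between samples is unrestricted. Constants in $O(\cdot)$ depend only on $p$ unless stated otherwise.

The algebraic fit of [2], used in [1], depends only on the scatter matrix. The spectral approximations of [3] therefore track it within $1+\varepsilon$ over a window in polylogarithmic memory. The geometric fit is usually computed by local iterations on stored data [4]. For static data, global approximation algorithms exist for circles, spheres and cylinders [5], and a general theory produces *coresets*, weighted subsets that preserve the cost of every shape [6]. We know of no earlier memory bounds for geometric ellipse fitting in the sliding window model of [7].

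Coresets also underlie the window algorithms of [3, 8], but they save nothing here when $\kappa=\infty$. Take $z_i=(i,0)$, and consider very thin ellipses around the segment spanned by all samples of the window except the oldest. Their cost tends to $1$ on the window, and to $0$ on any weighted subset that omits the oldest sample. Every sample becomes the oldest in turn, so none can be dropped.

Our tracker will therefore misjudge some ellipses. It corrects the error by inflating its answer slightly. Write $E=\{F=0\}$, scaled so that the matrix $Q$ of the quadratic part of $F$ is positive definite with largest eigenvalue $1$. For $\eta\ge0$ define

$$E^\eta=\{F=\eta^2\}. \tag{2.3}$$

This ellipse has the same center and axis ratio as $E$. If $E$ is thin, its tips move by much more than $\eta$, yet no residual grows by more than $\eta$.

**Lemma 1:** If $0\le F(c)\le\eta^2$, then $d(c,E^\eta)\le\eta$. In particular, $d(z,E^\eta)\le d(z,E)+\eta$ for every $z$.

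*Proof:* Choose a unit vector $e$ with $Qe=e$ and $\nabla F(c)\cdot e\ge0$. Then $F(c+\eta e)\ge F(c)+\eta^2\ge\eta^2$, so the segment from $c$ to $c+\eta e$ meets $E^\eta$. For the second statement, let $c$ be the point of $E$ nearest to $z$. ■

We search over a finite set $\mathcal N\subset\mathcal E_\kappa$, constructed in Claim 1 of the Appendix. It has $\Delta^{O(1)}$ members, includes the unit circle, and lies in a disc of radius $\Delta^{O(1)}$ about the origin. For each $E\in\mathcal E_\kappa$, some $E'\in\mathcal N$ satisfies

$$d(z,E')\le d(z,E)+\Delta^{-4}\quad\text{for all }z\in G. \tag{2.4}$$

## III. Recursive Algorithm for Discarding Samples

This section constructs a deterministic procedure, the *sieve*, with the following property: if an ellipse fits the retained samples of a window, then its inflation fits the discarded ones. The construction borrows three devices. These are projection onto a reference shape [6], keeping two consecutive epochs of the stream [9], and weighted majority [10].

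For an interval $I$, let $cI$ be the concentric interval $c$ times as long. A *plain arc* is a graph $\Gamma(x)=(x,y_0(x))$, $x\in I$, in some orthonormal coordinates, such that:

- $y_0$ is one branch of an ellipse whose range of abscissas contains $5I$;
- $|y_0'|\le1$ on $I$.

The sieve has parameters $r\ge\Delta^{-O(1)}$ and positive integers $h,m\le\Delta^{O(1)}$. Put $k=hm$. By Claim 2, each ellipse of $\mathcal N$ lies within distance $r$ of a union of $O(\log\Delta)$ plain arcs on it. Fix these arcs, and fix $J=O(\log\Delta)$ with $2^{-J}|I|\le r$ for all of them.

The input has $\Delta^{O(1)}$ samples, each carrying its index and a tag of $O(\log\Delta)$ bits. The sieve is a tree with three kinds of nodes.

- **The root** works in epochs of $\lceil\log_{4/3}(2|\mathcal N|)\rceil$ rounds. At the start of a round, give $E\in\mathcal N$ the weight $2^{-n(E)/k}$. Here $n(E)$ counts the samples held by the root in this epoch that are farther than $r$ from $E$. Call a point of $G$ *popular* if the ellipses within $r$ of it carry at least half the total weight.

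  By averaging, some ellipse is within $r$ of at least half of any given set of popular points. Greedy selection thus gives $O(\log\Delta)$ ellipses that cover all popular points to within $r$. Create a node of height $13$ for the interval of each of their arcs.

  An unpopular sample is held. A popular sample $z$ is assigned, by a fixed rule, one of these arcs and an abscissa $x$ with $|z-\Gamma(x)|\le2r$, and is passed to that arc's node. The round ends when it has held $k$ samples.

- **A node of height $H\ge1$**, with interval $I$, processes each sample at every resolution $\nu=0,\ldots,J$. Resolution $\nu$ cuts $I$ into $2^\nu$ equal cells and has its own epochs.

  A sample is held if fewer than $k$ samples of its cell have been held in the current epoch. Otherwise it is passed to a node of height $H-1$ belonging to that cell and epoch, created when first needed. The epoch ends when it has held $20k$ samples.

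- **A node of height $0$** cuts its interval into $m$ equal bins and holds the latest $h$ samples of each bin.

The root, and each resolution of each node, keeps only its current and previous epochs. Older epochs are erased with all their descendants. A sample is *retained* if it is still held somewhere, and *discarded* otherwise.

**Theorem 1:** The sieve uses $O(k\log^{17}\Delta)$ bits, and there is an absolute constant $C_1$ with the following property. Let $W$ be a suffix of the input, $E\in\mathcal N$, $R\ge C_1r$ and $\eta\ge0$. Suppose that, among the retained samples of $W$,

$$\#\{d(\cdot,E)>r\}<k\quad\text{and}\quad\#\{d(\cdot,E)>R\}<h, \tag{3.1}$$

and that

$$mR\ge C_1\kappa r\quad\text{or}\quad\eta\sqrt m\ge C_1r. \tag{3.2}$$

Then every discarded sample $z$ of $W$ satisfies $d(z,E^\eta)\le2R+\eta$.

*Proof:* Below the root, an epoch holds at most $20k$ samples and has at most $20$ children. A node of height $H$ and its descendants therefore hold $O(k\log^H\Delta)$ samples. The root holds $O(k\log\Delta)$ samples and has $O(\log^3\Delta)$ children. A sample or a node address takes $O(\log\Delta)$ bits, and weights and abscissas can be recomputed. This proves the memory bound.

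Call a sample *good* if it is retained, belongs to $W$, and is within $r$ of $E$. We follow a discarded $z\in W$ down the tree.

*The root.* In a completed round, let $f_{E'}\in[0,1]$ be the fraction of its $k$ held samples farther than $r$ from $E'$. These samples are unpopular, so the weighted mean of $f_{E'}$ exceeds $1/2$. Since $2^{-f}\le1-f/2$ on $[0,1]$, the round multiplies the total weight by at most $3/4$.

After a complete epoch the total weight is at most $1/2$, and hence $n(E)\ge k$. By (3.1), $W$ cannot contain all the samples held in the previous epoch, if there is one. Thus $W$ lies within the surviving epochs. It follows that $z$ was passed to a surviving node of height $13$, with some arc $\Gamma$ and abscissa $x$.

*The descent.* Suppose $z$ was passed to a surviving node of height $H\ge1$ with interval $I_H$. Call a resolution *spent* if it has a previous epoch and all samples held in that epoch lie in $W$. Resolution $0$ is not spent, because its first epoch never ends. Let $\nu$ be maximal such that none of $0,\ldots,\nu$ is spent.

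At resolution $\nu$, the epoch containing $z$ survives. Since $z$ is discarded, it was passed to a surviving child, whose interval $I_{H-1}\ni x$ has length $2^{-\nu}|I_H|$.

If $\nu=J$, then $|I_{H-1}|\le r$. Otherwise resolution $\nu+1$ is spent. Its previous epoch holds $20k$ samples of $W$, at most $k$ in each cell. At most $18$ of its cells come within $4|I_{H-1}|$ of $x$. By (3.1), one of the samples in the other cells is good. The distance $t_H$ from its abscissa to $x$ satisfies

$$4|I_{H-1}|<t_H\le|I_H|. \tag{3.3}$$

We thus reach a surviving node of height $0$. Either $|I_0|\le r$, or (3.3) holds for all $H=1,\ldots,13$.

*The last node.* The bin of $z$ holds $h$ later samples, and one of them is within $R$ of $E$. With $z'=\Gamma(x)$ and $\lambda=\sqrt2|I_0|/m$, this gives

$$d(z',E)\le R+2r+\lambda. \tag{3.4}$$

Let $C_0\ge16$ be the constant of Lemma 2 below, and put $C_1=6C_0$. If $\lambda\le R/2$ or $d(z',E)\le3C_0r$, then $d(z,E)\le2R$, and Lemma 1 finishes the proof.

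Otherwise $|I_0|>r$, so we have thirteen good samples with $t_{H+1}>4t_H$. Seven of them lie on the same side of $x$. Their points on $\Gamma$ are within $\delta=3r$ of $E$. After translating and possibly reflecting the abscissa, Lemma 2 applies at $z'$ with $x_0>4|I_0|\ge m\lambda$.

Part (a) gives $mR<2x_0\le C_1\kappa r$, so the second alternative in (3.2) must hold. By (3.4), $d(z',E)\le4\lambda\le4x_0/m$. Therefore

$$C_0\delta\sqrt{d(z',E)/x_0}\le C_1r/\sqrt m\le\eta.$$

Part (b) now gives $d(z,E^\eta)\le2r+3C_0r+\eta\le2R+\eta$. ■

The next lemma supplies the geometry. An ellipse that follows a plain arc at seven scales can leave it only by ending in a thin tip.

**Lemma 2:** There is an absolute constant $C_0\ge16$ with the following property. Let $\Gamma$ be a plain arc whose interval contains $0<x_0<\cdots<x_6$, with $x_{j+1}\ge4x_j$. Let $E\in\mathcal E_\kappa$ and $\delta>0$ satisfy $d(\Gamma(x_j),E)\le\delta$ for all $j$. If $d_0=d(\Gamma(0),E)$ exceeds $C_0\delta$, then:

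(a) $x_0\le C_0\kappa\delta$;

(b) $d(\Gamma(0),E^\eta)\le C_0\delta+\eta$ whenever $\eta\ge C_0\delta\sqrt{d_0/x_0}$;

(c) every point of $E$ has abscissa greater than $\delta$.

*Proof:* All constants in this proof are absolute. Since $d_0\le\sqrt2x_0+\delta$, we have $x_0>10\delta$. For $j\le5$, choose $(\xi_j,\zeta_j)\in E$ within $\delta$ of $\Gamma(x_j)$. Then $0.9x_j\le\xi_j\le1.1x_j$. Hence the $\xi_j$ lie in $I$, their successive ratios are at least $3$, and $|\zeta_j-y_0(\xi_j)|\le2\delta$.

Normalize $F$ as in (2.3) and complete the square:

$$F(x,y)=Q_{22}\big[(y-\ell(x))^2-g(x)\big]. \tag{3.5}$$

Here $0<Q_{22}\le1$, $\ell$ is affine, and $g$ is a quadratic with leading coefficient $-\mu$, where $\mu=\det Q/Q_{22}^2$. Because $E$ is an ellipse, $\mu>0$ and $g$ is concave. Moreover $\mu\ge\kappa^{-2}$.

Put $v=y_0-\ell$, $f=v^2-g$ and $b=\sqrt{g(\xi_1)}$. Since $g(\xi_0)\ge0$, concavity gives $g(\xi_j)\le\frac32b^2\xi_j/\xi_1$ for $1\le j\le5$. For these $j$,

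$$|f(\xi_j)|\le4\delta\Big(\sqrt{g(\xi_j)}+\delta\Big)\le5\delta(b+\delta)\,\xi_j/\xi_1. \tag{3.6}$$

Parametrize the branch $y_0$ by $x=x_c-a\cos\phi$, $0\le\phi\le\pi$, and let $\phi_j$ correspond to $\xi_j$. Then $f$ is a trigonometric polynomial of degree at most two, so

$$f(x)=\sum_{j=1}^5f(\xi_j)\prod_{\substack{1\le l\le5\\ l\ne j}}\frac{\sin((\phi-\phi_l)/2)}{\sin((\phi_j-\phi_l)/2)}. \tag{3.7}$$

The speed $dx/d\phi=\sqrt{a^2-(x-x_c)^2}$ is a nonnegative concave function of $x$ on $5I$. It therefore varies by a factor of at most $4$ on $3I$, which contains $[-\xi_1,\xi_5]$. For $|x|\le\xi_1$, each quotient in (3.7) thus has modulus at most

$$2\pi\frac{|x-\xi_l|}{|\xi_j-\xi_l|}\le6\pi\frac{\xi_l}{\max(\xi_j,\xi_l)}.$$

The $j$th product has modulus at most $(6\pi)^4\xi_1/\xi_j$. With $A=25(6\pi)^4$, (3.6) yields

$$|f(x)|\le A\delta(b+\delta)\qquad(|x|\le\xi_1). \tag{3.8}$$

Suppose $b\ge4A\delta$. Then $|f|\le2A\delta b\le b^2/2$ on this interval, so $g(-\xi_1)\ge-b^2/2$. By concavity $g(0)\ge b^2/4$. It follows that

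$$d_0\le\Big||v(0)|-\sqrt{g(0)}\Big|\le|f(0)|/\sqrt{g(0)}\le4A\delta,$$

which is excluded when $C_0$ is large. Hence $b<4A\delta$, and the bound in (3.8) is $O(\delta^2)$.

If $g(0)\ge0$, then $d_0\le\sqrt{|f(0)|}=O(\delta)$, which is also excluded. So $g(0)<0$, and $v(0)^2\le f(0)=O(\delta^2)$. We can now write $g(x)=\mu(x-\xi)(\xi'-x)$ with $0<\xi\le\xi_0$ and $\xi'\ge\xi_2$. Then

$$b^2\ge\tfrac49\mu\xi_1\xi'\ge\mu\xi_1^2. \tag{3.9}$$

This gives $x_0\le\xi_1\le4A\kappa\delta$, which is (a).

The ellipse lies in the half-plane $x\ge\xi$, so $\xi\le d_0$. By (3.9),

$$|g(0)|=\mu\xi\xi'\le\tfrac94b^2\xi/\xi_1\le36A^2\delta^2d_0/x_0.$$

Under the hypothesis of (b), the point $c=(0,\ell(0))$ therefore has $0\le F(c)\le\eta^2$. Its distance from $\Gamma(0)$ is $|v(0)|=O(\delta)$, and Lemma 1 gives (b).

Finally, $(\xi,\ell(\xi))\in E$ and $v(\xi)^2=f(\xi)=O(\delta^2)$. Thus $d_0\le\sqrt2\xi+O(\delta)$. For large $C_0$ this forces $\xi>\delta$, which is (c). ■

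## IV. Adaptive Ellipse Fitting

We now run sieves on random subsamples of the stream. We treat the two ways of forgetting in turn.

### A. Sliding Window Adaptation

**Theorem 2:** Fix $p\ge1$. Let $L\ge2$, $\Delta\ge L^2$, and

$$M=\min\{L^{2/(p+2)},\ \kappa^{p/(p+1)}\}.$$

(a) For $1/\Delta\le\varepsilon\le1$, there is a $(1+\varepsilon)$-tracker for the window of length $L$ that uses $O(\varepsilon^{-4}M\log^{20}\Delta)$ bits.

(b) For every $\alpha\ge1$ there is $c=c(p,\alpha)>0$ such that, if $M\ge1/c$, every $\alpha$-tracker for this window uses at least $cM$ bits.

*Proof of (a):* We combine the sieve with threshold sampling [11] and subsampling at geometric rates [12]. It suffices to obtain the factor $1+O(\varepsilon)$ for $\Delta^{-O(1)}\le\varepsilon\le1/2$ and then rescale $\varepsilon$.

Start a fresh copy of the algorithm every $L$ steps, and run it for $2L$ steps. The window $W$ is always a suffix of the input of the older running copy.

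*The stored data.* For a large constant $C$, put

$$K=C\varepsilon^{-2}\log\Delta,\qquad h=\lceil8\cdot4^pK\rceil,\qquad m=\Big\lceil C\min\{(L\varepsilon^{-p})^{2/(p+2)},\kappa^{p/(p+1)}\}\Big\rceil.$$

Let $U$ be the least power of two with $U\ge L$. Tag the samples with independent $u_i$, uniform on $\{1/U,2/U,\ldots,1\}$. Let $\sigma$ range over the powers of two in $[\Delta^{-3},4\Delta^2]$. For $0\le j\le\log_2U$, let $R(\sigma,j)$ be the largest power of two $R$ with

$$K(2R/\sigma)^p\le2^{-j-1}. \tag{4.1}$$

For each $j$, and each power of two $R$ in a range $[\Delta^{-O(1)},\Delta^{O(1)}]$ containing these values, run a sieve with $r=Rm^{-1/p}$ on the samples with $u_i\le2^{-j}$. There are $O(\log^2\Delta)$ sieves and $k=O(\varepsilon^{-4}M\log\Delta)$. Theorem 1 gives the stated memory.

*The output.* Call a pair $(\sigma,E)$ with $E\in\mathcal N$ *admissible* if, for every $j$, (3.1) holds for the window samples retained by the sieve indexed by $j$ and $R(\sigma,j)$. For any pair define

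$$\eta=\varepsilon\sigma L^{-1/p},\qquad e_i=\max\{d(z_i,E^\eta)-\eta,0\},\qquad s_i=K(e_i/\sigma)^p,$$

$$S=\sum_{i\in W}s_i,\qquad \hat S=\sum_{i\in W:\ u_i\le s_i}\max(s_i,1). \tag{4.2}$$

By Lemma 1, $e_i\le d(z_i,E)$.

We claim that $\hat S$ can be computed from the retained samples when the pair is admissible. Our choice of $m$ gives $R\ge C_1r$. Since $R(\sigma,j)\le\sigma$, we also have

$$\frac{mR}{r}=m^{1+1/p},\qquad \frac{\eta\sqrt m}{r}\ge\varepsilon L^{-1/p}m^{1/2+1/p},$$

so (3.2) holds. Given $i\in W$, take $j$ with $2^{-j-1}<u_i\le2^{-j}$. If the corresponding sieve has discarded $z_i$, Theorem 1 gives $e_i\le2R(\sigma,j)$. Then $s_i<u_i$ by (4.1), and $z_i$ does not contribute to $\hat S$. This proves the claim.

The tracker outputs $E^\eta$ for an admissible pair that minimizes

$$\Phi(\sigma,E)=\sigma\Big(\frac{\hat S/K+2\varepsilon}{1-\varepsilon}\Big)^{1/p}+\varepsilon\sigma. \tag{4.3}$$

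If no pair is admissible, it outputs the unit circle.

*The accuracy.* For a fixed pair, the $s_i$ do not depend on the tags. The terms of $\hat S$ with $s_i\ge1$ are deterministic. The others are independent Bernoulli variables with means in $[s_i-1/U,s_i]$. By Bernstein's inequality,

$$|\hat S-S|\le\varepsilon(S+2K) \tag{4.4}$$

except with probability $2\exp(-\varepsilon^2K/3)$. There are $\Delta^{O(1)}$ pairs, so for large $C$, (4.4) holds for all of them with probability at least $5/6$. In that event Minkowski's inequality gives, for every pair,

$$\mathcal D(E^\eta)\le\sigma(S/K)^{1/p}+\eta L^{1/p}\le\Phi(\sigma,E). \tag{4.5}$$

Let $E^*$ minimize $\mathcal D$ over $\mathcal N$, and put $D^*=\max\{\mathcal D(E^*),\Delta^{-3}\}$. By (2.4), $D^*\le\inf\mathcal D+\Delta^{-3}$. Comparison with the unit circle gives $D^*\le2\Delta^2$. Take $\sigma$ with $D^*\le\sigma<2D^*$.

For $R=R(\sigma,j)$, at most $(\sigma/R)^p<4^p2^{j+1}K$ window samples are farther than $R$ from $E^*$. At most $m(\sigma/R)^p$ are farther than $r$. After subsampling at rate $2^{-j}$, the expected counts are at most $h/4$ and $k/4$. By Chernoff's bound and a union bound over $j$, the pair $(\sigma,E^*)$ is admissible with probability at least $5/6$.

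For this pair $S/K\le(D^*/\sigma)^p$, so (4.4) gives $\Phi(\sigma,E^*)\le(1+O(\varepsilon))D^*$. Together with (4.5), this proves (a). ■

*Proof of (b):* We reduce from the index problem. Alice has bits $\beta_1,\ldots,\beta_n$ and sends one message to Bob, who has an index $i$. If Bob recovers $\beta_i$ with probability at least $2/3$, the message needs $\Omega(n)$ bits [13]. As in the lower bound for window maxima [7], Alice encodes her bits in a monotone sequence.

Let $\theta$ be the constant of Claim 3. For a small $c'=c'(p,\alpha)>0$, put

$$n=\lfloor c'M\rfloor,\qquad w=\big\lceil(8\alpha/\theta)^pn^{1+p/2}\big\rceil,\qquad B=\lceil40\alpha w^{1/p}\rceil.$$

By taking $c$ small we may assume $n\ge10\alpha/\theta$. Up to constants depending on $p$ and $\alpha$, the quantities $w$, $B\sqrt n$ and $nB$ are $n^{1+p/2}$, $n^{1+1/p}$ and $n^{3/2+1/p}$. A small $c'$ therefore ensures

$$n+5w\le L,\qquad B\sqrt{8n}\le\kappa,\qquad 12nB\le L^2\le\Delta. \tag{4.6}$$

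Alice feeds the tracker the samples $(B(4j+2\beta_j-1),0)$ for $j=1,\ldots,n$, and sends its memory to Bob. He works in the coordinates $X=x/B-4i$, $Y=y$. This change of coordinates does not increase distances, and it preserves vertical ones.

Bob feeds $w$ copies of each of the five points $(X,Y)=(j^2,j)$, $|j|\le2$. He then feeds copies of $(8n,0)$ until the time is $i+L-1$. All samples lie in $G$. The oldest sample in the window is now $(2\beta_i-1,0)$, and Alice's later samples have $3\le X\le4n$.

Consider the ellipse

$$E:\quad Y^2=(X+1-\beta_i)\Big(1-\frac{X}{8n}\Big). \tag{4.7}$$

Its axis ratio in the original coordinates is $B\sqrt{8n}\le\kappa$, and it passes through $(8n,0)$. Each of Alice's window samples is within vertical distance $\sqrt{3n}$ of it. Their contribution to $\mathcal D(E)$ is at most $\sqrt{3n}\,n^{1/p}\le\theta w^{1/p}/(4\alpha)$. Note also that $1/\Delta\le\theta w^{1/p}/8$.

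If $\beta_i=1$, the five points are within $1/n$ of $E$. Then (2.2) gives

$$\mathcal D(\hat E)\le\Big(\frac\theta4+\frac{5\alpha}n+\frac\theta8\Big)w^{1/p}<\theta w^{1/p}.$$

So $\hat E$ passes within $\theta$ of each of the five points. By Claim 3, it lies in the half-plane $X>-1/2$.

If $\beta_i=0$, the five points are within $3$ of $E$, and (2.2) gives $\mathcal D(\hat E)\le16\alpha w^{1/p}<B/2$. The window contains the sample $(-1,0)$, so $\hat E$ has a point with $X<-1/2$.

Bob thus reads $\beta_i$ from $\hat E$, and the memory is $\Omega(n)$. ■

### B. Discounting Adaptation

The lower bound uses the sharp edge of the window to expose one chosen sample. A discount factor has no such edge, and the polynomial cost disappears.

**Theorem 3:** Fix $p\ge1$. Let $1/2\le\gamma\le1-1/\Delta$ and $1/\Delta\le\varepsilon\le1$. For every $\kappa$, including $\infty$, there is a $(1+\varepsilon)$-tracker for the discounted cost that uses $O(\varepsilon^{-2}\log^{21}\Delta)$ bits.

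*Proof:* Modify the sieve so that a node of height $0$ holds the $k$ samples with the smallest abscissas and the $k$ with the largest. Let $W$ be its entire input, and assume (3.1) and $R\ge C_1r$. We claim that every discarded $z$ has $d(z,E)\le R$.

The descent in the proof of Theorem 1 is unchanged. The last node now supplies a good sample weakly on each side of $x$. If $|I_0|\le r$, this gives $d(z,E)\le7r$. Otherwise Lemma 2 applies with $\delta=3r$. The good sample on the side opposite to the seven points contradicts conclusion (c). Hence $d(z,E)\le(3C_0+2)r$. The claim follows in both cases.

Cut the stream into blocks of length $n_0$, the least integer with $\gamma^{n_0}\le1/2$. Then $n_0\le\Delta$, $\gamma^{n_0}\ge1/4$, and weights within a block differ by a factor of at most $2$. Keep the latest $O(\log\Delta)$ blocks. With a suitable constant, omitting the others changes $\mathcal D(E)$ by at most $\Delta^{-3}$ for every $E\in\mathcal N$.

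Now run the tracker of Theorem 2(a) with these changes:

- Each block has its own modified sieves, with $m=\lceil C_1^p\rceil$. Admissibility is required in every kept block.
- The sums (4.2) run over the kept blocks, and $U=\Delta^{O(1)}$ is a power of two exceeding their total length.
- We take $\eta=0$ and $s_i=K\gamma^{t-i}(d(z_i,E)/\sigma)^p$.
- In a block whose largest current weight is $\omega\ge\Delta^{-O(1)}$, we replace $K$ by $K\omega$ in (4.1).

By the claim, a sample discarded by its corresponding sieve still has $s_i<u_i$, so $\hat S$ is computable for admissible pairs. The expected counts for $(\sigma,E^*)$ are now at most $h/2$ and $k/2$ in each block, so Chernoff's bound still gives admissibility. Inequalities (4.4) and (4.5) hold for the cost of the kept blocks.

The total weight is at most $\Delta$, so (2.4) again costs at most $\Delta^{-3}$. The output therefore has cost at most $(1+O(\varepsilon))(\inf\mathcal D+\Delta^{-3})+\Delta^{-3}$. Rescaling $\varepsilon$ gives (2.2). There are $O(\log^3\Delta)$ sieves with $k=O(\varepsilon^{-2}\log\Delta)$, which gives the memory bound. ■

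## V. Consequences and Limitations

For fixed $\varepsilon$, and up to powers of $\log\Delta$, Theorems 2 and 3 give the following memory requirements.

| Criterion | Window, all ellipses | Window, axis ratio at most $\kappa$ | Discounting |
|---|---|---|---|
| Sum of distances | $L^{2/3}$ | $\min\{L^{2/3},\kappa^{1/2}\}$ | $1$ |
| Sum of squared distances | $L^{1/2}$ | $\min\{L^{1/2},\kappa^{2/3}\}$ | $1$ |

In particular, circles and ellipses of bounded axis ratio can be tracked over a window in polylogarithmic memory. The polynomial cost comes entirely from thin ellipses.

The exponents of $L$ and $\kappa$ are optimal. Those of $\varepsilon$ and $\log\Delta$ have not been optimized, and they are too large for the upper bounds to be of direct practical use. The guarantees also assume that the stream does not depend on the tracker's random choices. Whether the same memory can be achieved with fast updates is left open.

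## VI. Appendix

- Construction of the finite set $\mathcal N$.

  **Claim 1:** For a large absolute constant $C$, the ellipses in $\mathcal E_\kappa$ with integer coefficients of modulus at most $\Delta^C$ have the properties stated in Section II.

  *Proof:* The count is clear. The quadratic part of such an equation has determinant at least $1/4$, so its eigenvalues have modulus at least $\Delta^{-O(1)}$. The ellipse therefore lies in a disc of radius $\Delta^{O(1)}$ about the origin.

  We prove (2.4). If $d(0,E)>5\Delta$, take the unit circle. Otherwise, the point $q\in E$ nearest to any given $z\in G$ has $|q|\le8\Delta$. Scale the equation $F$ of $E$ so that $Q$ is positive definite and the largest coefficient has modulus $1$. Expanding $F$ about its zero $q$ shows that $\max\{|\nabla F(q)|,\|Q\|\}\ge c_0\Delta^{-2}$ for an absolute $c_0\in(0,1)$.

  Put $\tau=\Delta^{-4}$ and $\rho=c_0\Delta^{-2}\tau^2/4$. Some unit vector $e$, along the gradient or a top eigenvector of $Q$, has $F(q+\tau e)\ge4\rho$.

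  Let $\rho'=\rho/(9\Delta)^2$. Obtain $F'$ by rounding the coefficients of $F-2\rho+\rho'(x^2+y^2)$ to multiples of a fixed negative integer power of $\Delta$. Choose the power so that rounding changes values on the disc of radius $9\Delta$ by less than $\rho$, and changes the quadratic part by less than $\rho'/2$ in norm.

  On that disc $F-3\rho<F'<F$. Hence $F'(q)<0<F'(q+\tau e)$, and $F'$ has a zero within $\tau$ of $q$. Each eigenvalue of $Q$ has increased by between $\rho'/2$ and $3\rho'/2$, so their ratio is at most $\max\{\kappa^2,3\}$. Thus $\{F'=0\}\in\mathcal E_\kappa$ when $\kappa\ge2$. When $\kappa=1$, the construction takes circles to circles. Clearing denominators completes the proof. ■

- Covering by plain arcs.

  **Claim 2:** An ellipse with major semi-axis $a$ lies within distance $r$ of a union of $O(\log(2+a/r))$ plain arcs on it.

  *Proof:* In principal coordinates, the ellipse is the union of four graphs with slopes of modulus at most $1$, two over each axis. Take one of them. Its domain is a symmetric subinterval of $[-a',a']$, where $a'\le a$ is the corresponding semi-axis.

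  Put $s=\min(r,a')/2$. Cut $[-a'+s,a'-s]$ into $O(\log(2a'/s))$ intervals, each of length at most half its distance from $\{-a',a'\}$. The parts of the graph over these intervals are plain arcs. The rest of the graph is within $\sqrt2s\le r$ of them. ■

- Rigidity of the five points in Theorem 2(b).

  **Claim 3:** There is $\theta\in(0,1)$ such that every ellipse passing within $\theta$ of each point $(j^2,j)$, $j=-2,\ldots,2$, lies in the half-plane $X>-1/2$.

  *Proof:* Such an ellipse is connected and has a point with $X>0$, so it suffices to show that it misses the line $X=-1/2$.

  If no $\theta$ works, there are quadratics $F_\nu$ with coefficient vectors of unit norm, each having a zero on that line, and having zeros that converge to each of the five points. A subsequence converges to a nonzero quadratic $F$ that vanishes at the five points. The polynomial $F(Y^2,Y)$ has degree at most four and five roots, so $F$ is a nonzero multiple of $Y^2-X$.

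  Hence $F(-1/2,Y)$ has negative discriminant. The same is true of $F_\nu(-1/2,Y)$ far along the subsequence, which is a contradiction. ■
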